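# Population Monte Carlo Samples the Posterior of Almost Linearly Many Random Sinusoids at a Cost Polylogarithmic in the SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of sampling the joint posterior of the number, frequencies and amplitudes of complex sinusoids from $n$ observations in white Gaussian noise. The data are drawn from the model: the number of sinusoids is Poisson with mean at most $n/(\log n)^{\kappa}$, the frequencies are uniform, and the amplitudes are independent and Gaussian. No separation is imposed, and the signal-to-noise ratio (SNR) $\gamma$ may take any value up to $\exp(n^{A})$. We construct a Population Monte Carlo (PMC) algorithm with $O(\ell\log n)$ iterations, where $\ell=\log(n+\gamma)$. With $N$ samples per frequency window, its mean total variation error is at most $n^{1+\eta}\ell^2/N+n^{-A}$. Here $\eta>0$ and $A$ are arbitrary, $\kappa$ depends only on them, and $n$ is large. An error of order $\varepsilon\ge n^{-A}$ thus costs $O(n^{2+2\eta}\ell^3/\varepsilon)$ operations in real arithmetic with univariate root finding. The main tool is an importance function for polynomial models whose efficiency depends only logarithmically on the SNR, even when the parameters are not identifiable. We also compute the evidence and treat unknown hyperparameters in polynomial time.**

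***Index Terms*—Bayesian methods, computational complexity, frequency estimation, importance sampling, model selection, Population Monte Carlo (PMC).**

## I. Introduction

Counting the sinusoids in a noisy record while estimating their parameters is a standard problem of Bayesian signal processing. Its posterior is usually explored by Reversible Jump Markov Chain Monte Carlo (RJMCMC) [1], [2], or replaced by a variational approximation [3]. Hong, Bugallo and Djurić [4] proposed to use PMC [5] instead. They proved consistency as the population grows and reported good results for two closely spaced sinusoids. They left open the convergence rate, the design of kernels that improve it, and parallel implementation.

Behind these questions is a more basic one: can this posterior be computed efficiently when the sinusoids are numerous, strong and possibly unresolved? General theory does not say. Importance sampling needs a sample size exponential in the divergence between target and proposal [6]. With the prior as proposal, this means a power of the SNR for every resolved sinusoid. Finite-sample bounds for tempered samplers assume that the Markov moves mix [7]. Proposals based on the Laplace approximation are stable at high SNR, but their analysis needs a nondegenerate mode [8].

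For sparse regression, efficient posterior sampling is known under restricted eigenvalue or isometry conditions [9], [10], in the second case at any SNR. Sinusoids with continuous frequencies violate these conditions. Efficient frequency estimation requires separation [11]. Without separation, the algorithms of [12], [13] reconstruct the signal, but they do not give model probabilities.

In this paper, we answer the question for data drawn from the model, with up to $n/\mathrm{polylog}(n)$ sinusoids. The cost is almost quadratic in $n$ and cubic in the logarithm of the SNR. We know of no earlier polynomial bound for this posterior that holds uniformly in the SNR with polynomially many sinusoids.

There are two obstacles. At the largest density we allow, some Fourier bins contain on the order of $\log n/\log\log n$ sinusoids, so a power of the SNR per sinusoid is unaffordable even locally. Also, the sidelobes of strong sinusoids exceed the noise across the whole spectrum. We overcome the first with a new bound for importance functions that solve polynomial equations. We overcome the second by subtracting the current fit while removing artificial noise in steps of 3 dB.

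Several ingredients have precedents. Sampling by solving randomized equations appears in [14], [15]. Our covering lemma is a form of Yomdin's quantitative Sard theorem [16] with explicit dependence on the dimension. Inequalities like those in Lemma 2 are known in continuous time [12], [17]. The coupling argument is of Dobrushin–Shlosman type [18]. Passing through noisier observations is the idea behind diffusion samplers [19], and our parallel resampling follows Liu and Yin [20].

Section II defines the problem. Section III presents the algorithm and its convergence rate, Section IV treats unknown hyperparameters, and Section V concludes. Proofs are in the appendices.

## II. Formulation of the Problem

We measure frequency in Fourier bins, so that $\omega\in\mathbb R/n\mathbb Z$, and set
$$v(\omega)=n^{-1/2}\big(e^{2\pi\mathrm i\omega t/n}\big)_{t=0}^{n-1}.$$
The vectors $v(0),\dots,v(n-1)$ are orthonormal, and we write $\hat g(j)=\langle g,v(j)\rangle$. A *configuration* is a finite set $x=\{(\omega_l,a_l)\}_{l=1}^k$. We observe
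$$y=s(x)+w,\qquad s(x)=\sum_{l=1}^k a_lv(\omega_l),\qquad w\sim\mathcal{CN}(0,I).\tag{1}$$

The order $k$ is Poisson with mean $\Lambda$. Given $k$, the frequencies are uniform and the amplitudes are $\mathcal{CN}(0,\gamma)$, all independent. A fixed SNR per sinusoid and per observation, as in [4], corresponds to $\gamma$ proportional to $n$.

If an algorithm returns a configuration with law $\nu_y$, its error is
$$\mathcal E=E\,\|\nu_y-p(\cdot\,|\,y)\|_{\rm TV},\tag{2}$$
where $y$ follows (1). This criterion covers the order and all the parameters jointly.

We charge unit cost for real arithmetic, comparisons, elementary functions and uniform random numbers. Finding the real roots of a univariate polynomial is charged a polynomial in its degree. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## III. Proposed Algorithm

### A. An Importance Function for Polynomial Models

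Let $u\in\mathbb R^p$ have prior density $f\le M$. We observe $r=s(u)+w$ with $w\sim\mathcal{CN}(0,I)$, and $\pi(u|r)$ denotes the posterior density. Let $D\ge\max(p,2)$. Suppose that a polynomial map $G:\mathbb R^p\to\mathbb R^D$ of degree at most $D$ satisfies
$$\|s(u)-s(u')\|\le2\|G(u)-G(u')\|\tag{3}$$
on the support of $f$.

Let $z$ be a rough measurement of $G(u)$. Put $\Phi(u)=(u,G(u))$ and $\bar z=(0,z)$. A sample is generated as follows.

1. Choose uniformly a set $I$ of $p$ among the $p+D$ coordinates.
2. Add independent standard Cauchy variables to $\bar z_I$, obtaining $z'$.
3. Solve $\Phi_I(u)=z'$. Return each nonsingular real solution with probability $D^{-p}$, and otherwise return a null sample of weight zero.

By Bézout's theorem there are at most $D^p$ such solutions. Each is an isolated point of a real algebraic set. A point in every connected component of that set can be found in $D^{Cp}$ operations [21, Chs. 12–13]. By a change of variables, the sample has the subprobability density
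$$q(u|z)=D^{-p}\binom{p+D}{p}^{-1}\sum_I|\det\partial\Phi_I(u)|\prod_{l\in I}\frac{1}{\pi\,[1+(\Phi_l(u)-\bar z_l)^2]}.\tag{4}$$
Define $\mathcal C=[-1,1]^p$ and $\Delta(u)=\det(\partial\Phi^\top\partial\Phi)^{1/2}\ge1$.

**Theorem 1.** Under the above assumptions:

(i) If $u\in\mathcal C$ and $\|z-G(u)\|_\infty\le D$, then $q(u|z)\ge D^{-Cp}\Delta(u)$.

(ii) With $(u,r)$ drawn from the model,
$$E\left[\frac{\pi(u|r)}{\Delta(u)}\,1_{\{u\in\mathcal C\}}\right]\le MD^{Cp}\Big(1+\log\max_{\mathcal C}\Delta\Big).\tag{5}$$

*Proof:* See Appendix A. ∎

Together, the two parts bound the second moment of the importance weight on the region in (i), averaged over the data. Multiplying $s$ and $G$ by a large factor changes only the logarithm in (5). Neither identifiability nor unimodality is required.

### B. PMC for Model Selection

Fix $A\ge1$ and $0<\eta<1$, and put
$$A_1=2A+3,\qquad T=\lceil3(A_1+1)\log n\rceil,\qquad m=\Big\lfloor\frac{\eta\log n}{C_0\log\log n}\Big\rfloor,$$
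$$Q=\lceil\log n\rceil^2,\qquad H=Q^{40},\qquad d=Q^{90},$$
where $C_0$ is a large absolute constant. Choose an integer $P$ such that $W=n/(2P)$ lies in $[Q^{43},2Q^{43}]$.

Each iteration draws a uniform offset $\vartheta\in\mathbb R/n\mathbb Z$ and updates the *windows*
$$B_i=\vartheta+[2iW,(2i+1)W),\qquad i=1,\dots,P,$$
which cover half of the circle. Let $B_i^+$ be the set of integer bins within distance $H$ of $B_i$.

We now express the content of a window as a polynomial model. Let $\omega_0$ be the left end of $B_i$, and let $h=\lfloor n/d\rfloor$. Define a matrix $F_i$ with orthonormal rows by
$$(F_ig)_j=h^{-1/2}\sum_{t=jh}^{jh+h-1}g(t)e^{-2\pi\mathrm i\omega_0t/n},\qquad 0\le j<d.$$
For a sinusoid $(\omega,a)$ in $B_i$, use the coordinates
$$\xi=\tan\frac{\pi h(\omega-\omega_0)}n,\qquad b=\frac{a\,(1-\mathrm i\xi)^{1-d}}{\sqrt{\gamma hn}}\sum_{t=0}^{h-1}e^{2\pi\mathrm i(\omega-\omega_0)t/n}.$$
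A list of $k$ sinusoids is then a vector $u=(\xi_l,\operatorname{Re}b_l,\operatorname{Im}b_l)_{l\le k}\in\mathbb R^{3k}$, and
$$(F_is(u))_j=\sqrt\gamma\sum_{l=1}^kb_l(1+\mathrm i\xi_l)^j(1-\mathrm i\xi_l)^{d-1-j}.\tag{6}$$
The real and imaginary parts of (6) define $G$, with $D=2d$. The representation is exact, and its degree does not depend on $\gamma$.

Let $f_i(k,u)$ be the prior density of the content of $B_i$. The proposal density is $q_i(k,u)=q(u|z_i)/(m+1)$ for $0\le k\le m$, with $z_i$ as in Table I. For $k=0$ we set $q=\Delta=1$.

**TABLE I. Proposed Algorithm**

> Set $y_0=y$ and $y_{j+1}=(y_j+w_j)/\sqrt2$, with independent $w_j\sim\mathcal{CN}(0,I)$. Set $\gamma_j=2^{-j}\gamma$. Let $J$ be the least $j\ge0$ with $\gamma_j\le n^{-A_1-1}$. Start from $x=\emptyset$.
>
> For $j=J,\dots,0$, repeat Steps 1–4 $T$ times, with $\gamma_j$ in place of $\gamma$. After each level $j>0$, multiply the amplitudes of $x$ by $\sqrt2$.
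>
> 1. Draw the windows. Compute $r_i=y_j-s(x\text{ outside }B_i)$ and $z_i=F_ir_i$.
> 2. In every window, draw $N$ independent samples from $q_i$.
> 3. Keep the non-null samples whose frequencies lie in $B_i$ and which pass the test
> $$\max_{l\in B_i^+}|\langle r_i-s(u),v(l)\rangle|\le2Q.\tag{7}$$
> 4. For $i=1,\dots,P$, compute $\tilde r_i=y_j-s(x\text{ outside }B_i)$ from the current $x$. Replace the content of $B_i$ by a kept sample, chosen with probability proportional to
> $$f_i(k,u)\exp(-\|\tilde r_i-s(u)\|^2)/q_i(k,u).\tag{8}$$
> If no sample was kept, leave the window unchanged.
>
> Return $x$.

Step 4 is implemented in parallel. Give each kept sample an independent unit exponential variable, which stays fixed. In each of $T$ rounds, all windows simultaneously select the sample with the largest ratio of weight to exponential variable. Window $i$ computes its weights from the selections that windows $1,\dots,i-1$ made in the preceding round, using their old contents in the first round. Appendix B shows that this reproduces Step 4 with high probability.

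### C. Convergence

**Theorem 2.** For every $A\ge1$ and $0<\eta<1$ there are $\kappa$ and $n_0$ with the following property. Let $y$ follow (1) with
$$n\ge n_0,\qquad\Lambda\le n/(\log n)^\kappa,\qquad0<\gamma\le\exp(n^A),$$
and put $\ell=\log(n+\gamma)$. For every $N\ge n$, the algorithm satisfies
$$\mathcal E\le\frac{n^{1+\eta}\ell^2}{N}+n^{-A}.\tag{9}$$
It uses $O_A(\ell\log n)$ iterations, each with $O_A(\log n)$ parallel reweighting rounds, and at most $n^{1+\eta}\ell N$ operations in all.

*Proof:* See Appendix B. ∎

**Corollary 1.** Under the same assumptions, let $n^{-A}\le\varepsilon\le1$ and $N=\lceil n^{1+\eta}\ell^2/\varepsilon\rceil$. Select the order that occurs most often in $\lceil\varepsilon^{-2}\rceil$ independent runs. This rule finds the true order with probability at most $6\varepsilon$ below that of the exact maximum *a posteriori* rule.

*Proof:* The empirical distribution of the orders is within $\varepsilon$ of its mean in expected Euclidean norm. By (9), it is within $3\varepsilon$ of $p(k|y)$ in expected maximum norm. Maximizing it loses at most twice that amount. ∎

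### D. Discussion

When $\gamma$ is polynomial in $n$, the algorithm draws $O(\log^2n)$ successive populations. An RJMCMC sampler that starts from the empty model and adds one sinusoid at a time needs at least $k$ successive steps merely to reach order $k$.

The guarantee is an average over the model, and it does not cover every record. The amplitudes have an independent Gaussian prior, as in [3], rather than the $g$-prior of [2], [4]. The exponent $\kappa=O(A/\eta)$ and the threshold $n_0$ are very large. Theorem 2 is therefore a complexity result, and we make no claim about short records.

## IV. Evidence and Unknown Hyperparameters

Now let the amplitudes have variance $\tau^2$ and the noise have variance $\sigma^2$. Let $\theta=(\Lambda,\tau^2,\sigma^2)$ have an arbitrary prior $\varpi$ on a finite set $\Theta$.

**Theorem 3.** For every $A\ge1$ there are $\kappa$ and $n_0$ such that the following holds for $n\ge n_0$. Suppose that, throughout $\Theta$,
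$$\Lambda\le n/(\log n)^\kappa,\qquad1\le\sigma^2\le V,\qquad0<\tau^2\le V,$$
where $V\ge3$. Suppose also that $0<\varepsilon<1$ and that $|\Theta|$, $\log V$ and $1/\varepsilon$ are at most $n^A$. For $y$ drawn from this hierarchical model, $(n|\Theta|\varepsilon^{-1}\log V)^C$ operations suffice

(i) to sample $p(\theta,x|y)$ with mean total variation error at most $\varepsilon$, and

(ii) to estimate the evidence $p(y)$ within relative error $\varepsilon$, with probability at least $1-\varepsilon$ over the data and the algorithm.

*Proof:* See Appendix C. ∎

Sampling $x$ under a continuous hyperprior with $\tau^2\ge1/V$, such as a truncated Jeffreys prior, reduces to this case. Rounding $\Lambda$, $\log\tau^2$ and $\log\sigma^2$ to multiples of $\varepsilon/n$ changes the law of $(x,y)$ by $O(\varepsilon)$ in total variation.

## V. Conclusion

For data drawn from the model, with almost linearly many sinusoids, PMC samples the joint posterior at a cost polynomial in the record length and in the logarithm of the SNR. Polynomial importance functions handle the unresolved groups, and the remaining interactions are weak enough for a few parallel iterations to correct. The proof does not reach a number of sinusoids proportional to $n$. That case, the $g$-prior, and practical constants are left for further work.

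## Appendix A: Proof of Theorem 1

By the Cauchy–Binet formula, $\sum_I|\det\partial\Phi_I|\ge\Delta$. There are at most $(2D)^p$ sets $I$. Under the hypotheses of (i), each Cauchy factor in (4) is at least $1/[\pi(1+D^2)]$. This proves (i). For (ii) we need a covering bound.

**Lemma 1.** For $\Delta_0\ge1$, the image under $G$ of $\{u\in\mathcal C:\Delta(u)\le\Delta_0\}$ can be covered by $D^{Cp}\Delta_0$ cubes of side $1/D$.

*Proof:* Let $g_1=\|u\|^2$ and $g_2=\Delta^2$, which are polynomials of degree at most $2pD$. Draw, independently, uniform levels $c_1\in(p,4p)$ and $c_2\in(\Delta_0^2,4\Delta_0^2)$, a Gaussian vector $e\in\mathbb R^p$, and a uniform shift of the grid $D^{-1}\mathbb Z^D$. The compact set $K=\{g_1\le c_1,\ g_2\le c_2\}$ contains the set in the statement.

For $I\subset\{1,\dots,D\}$ and $E\subset\{1,2\}$, define
$$\Psi(u,\lambda)=\Big(g_E(u),\ \sum_{i\in I}\lambda_i\nabla G_i(u)+\sum_{l\in E}\lambda'_l\nabla g_l(u)\Big),$$
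where $\lambda$ collects all the multipliers. By Sard's theorem, the following hold almost surely for all $I,E$:

- $(c_E,e)$ is a regular value of $\Psi$, so $\mathcal M_{I,E}=\Psi^{-1}(c_E,e)$ is empty or a manifold of dimension $|I|$.
- $(t,c_E)$ is a regular value of $(G_I,g_E)$ for every point $t$ of the shifted grid in the coordinates $I$.

For each closed grid cube that meets $G(K)$, minimize $\langle e,u\rangle$ over the points of $K$ mapped into that cube. Let $I,E$ index the constraints active at a minimizer. Their gradients are independent, so $|I|+|E|\le p$. Lagrange's condition gives a point of $\mathcal M_{I,E}$ with $u\in K$ and $G_I(u)$ on the grid. Each such point serves at most $2^p$ cubes.

Put $j=|I|$. By the area formula, the number of these points, averaged over the shift, is
$$D^j\int_{\mathcal M_{I,E}\cap\{u\in K\}}|dG_I|,\qquad\text{where }dG_I=\sum_{|L|=j}\det\Big(\frac{\partial G_I}{\partial u_L}\Big)du_L.$$
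Every minor of $\partial G$ is, up to sign, a maximal minor of $\partial\Phi$. It is therefore at most $2\Delta_0$ in modulus on $K$.

For almost every value of $u_L$, the points of $\mathcal M_{I,E}$ with that value are nonsingular solutions of a square system. The system has at most $2p$ equations, each of degree at most $2pD$. Bézout's theorem and the area formula give
$$\int_{\mathcal M_{I,E}\cap\{u\in K\}}|du_L|\le(4\sqrt p)^j(2pD)^{2p}.$$
For $j=0$, Bézout's theorem bounds the number of points directly. There are at most $2^p$ sets $L$ and $4(D+1)^p$ pairs $(I,E)$. The mean number of cubes is thus at most $D^{Cp}\Delta_0$. ∎

By Lemma 1, the set $\{u\in\mathcal C:2^j\le\Delta(u)<2^{j+1}\}$ splits into at most $D^{Cp}2^{j+1}$ cells, each mapped into one cube. By (3), two points of the prior's support in one cell satisfy $\|s(u)-s(u')\|^2\le2$.

Let $u$ lie in a cell $U$ of positive prior probability $f(U)$. Restrict the integral defining $p(r)$ to $U$ and apply Jensen's inequality. This gives
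$$E\left[\frac{p(r|u)}{p(r)}\,\Big|\,u\right]\le\frac1{f(U)}\int_Ue^{2\|s(u)-s(u')\|^2}\frac{f(u')}{f(U)}\,du'\le\frac{e^4}{f(U)}.\tag{10}$$
Since $\pi(u|r)\le Mp(r|u)/p(r)$, each cell contributes at most $e^4M2^{-j}$ to the left side of (5). Summing over the cells, and over $0\le j\le\log_2\max_{\mathcal C}\Delta$, proves (ii). ∎

## Appendix B: Proof of Theorem 2

Throughout, $n$ is large in terms of $A$ and $\eta$. We choose $C_0$ so that each factor $d^{Cm}$ below is at most $n^{\eta/2}$.

If a family of arcs or points has mutual distances at least $H$, then each member $U$ satisfies
$$\sum_{U'\ne U}\frac1{\operatorname{dist}(U,U')}\le\frac2H\sum_{j\le n}\frac1j\le\frac QH.\tag{11}$$

### A. Sums of Few Sinusoids

Call a vector *short* if it is a sum of at most $Q$ sinusoids. The following bounds do not depend on the amplitudes or spacings within such a sum.

**Lemma 2.** Let $g,g'$ be short.

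(a) If their frequency sets are at distance $\rho>0$, then $|\langle g,g'\rangle|\le Q^9\|g\|\|g'\|/\rho$.

(b) We have $\|\hat g\|_1\le Q^{11}\|g\|$. Also $\|g\|\le2Q^{11}\max|\hat g(j)|$, where $j$ ranges over the bins within $H$ of a frequency of $g$.

(c) If the frequencies of $g$ lie in $B_i$, then $\|g\|\le2\|F_ig\|$.

(d) If short vectors $g_1,g_2,\dots$ have their frequencies in arcs at mutual distances at least $H$, then $\max_l\|g_l\|\le2Q^{11}\|\sum_l\hat g_l\|_\infty$.

*Proof:* Consider the sequences on $\mathbb Z$ spanned by $\zeta_1^t,\dots,\zeta_k^t$, where $k\le Q^2$ and the $\zeta_l$ are distinct and of modulus one. Give this space the norm of the first $n$ entries.

We use a lemma of Halász (see [22]): there is a polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$, $\psi(1)=0$ and $|\psi|\le e^{2/k}$ on the unit circle. For an integer $\tau$, the polynomial $\prod_l\psi(\zeta\zeta_l^{-\tau})$ vanishes at every $\zeta_l^\tau$. It has constant term one and is bounded by $e^2$ on the circle. By the Cauchy–Schwarz inequality and Parseval's identity,
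$$|g(t)|^2\le e^4\sum_{j=1}^{k^2}|g(t+j\tau)|^2.$$
Average over $1\le|\tau|\le n/(3k^2)$, taking $\tau>0$ if $t\le n/2$ and $\tau<0$ otherwise. This yields
$$|g(t)|\le Ck^2n^{-1/2}\|g\|,\qquad0\le t\le n.\tag{12}$$

Write the shift $(Sg)(t)=g(t+1)$ in Schur form as $S=U+Y$. Here $U$ is diagonal with entries $\zeta_l$, and $Y$ is strictly upper triangular. The operator $X=S^*S-I$ represents the form $|g(n)|^2-|g(0)|^2$. By (12), its trace norm is at most $Ck^4/n$. Moreover,
$$\operatorname{tr}X=\|Y\|_F^2,\qquad X-Y^*Y=U^*Y+Y^*U,$$
and the last two matrices have disjoint supports. Hence
$$\|Y\|_F\le\|X\|_F+\operatorname{tr}X\le Ck^4/n.\tag{13}$$

(a) We may assume $\rho\ge Q^9$. The product $g\overline{g'}$ has at most $Q^2$ frequencies, and each satisfies $|\zeta-1|\ge4\rho/n$. By (13), $\|(S-I)^{-1}\|\le n/\rho$ on their span. Put $\phi=(S-I)^{-1}(g\overline{g'})$, so that $\langle g,g'\rangle=\phi(n)-\phi(0)$. Applying (12) to $\phi$ and to $g$ bounds this by $CQ^6\|g\|\|g'\|/\rho$.

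(b) By (a), $|\hat g(j)|\le\|g\|\min(1,Q^9/\rho_j)$, where $\rho_j$ is the distance from $j$ to the frequencies of $g$. Summation gives the first claim. The bins with $\rho_j>H$ carry at most a fraction $4Q^{19}/H\le1/2$ of $\|g\|^2$. Thus $\|g\|^2/2\le\|\hat g\|_1\max_{\rho_j\le H}|\hat g(j)|$.

(c) After demodulation by $\omega_0$, (13) gives $\|S-I\|\le7W/n$. By (12), consecutive entries of $g$ then differ by at most $CQ^2Wn^{-3/2}\|g\|$. Compare each entry with its block mean, and use (12) for the fewer than $d$ entries outside the blocks. We obtain
$$\|g-F_i^*F_ig\|\le CQ^2\big(W/d+\sqrt{d/n}\big)\|g\|\le\|g\|/2.$$

(d) Let $g_1$ have the largest norm. By (a), (b) and (11),
$$\|g_1\|^2\le Q^{11}\|g_1\|\,\Big\|\sum_l\hat g_l\Big\|_\infty+\frac{Q^{10}}H\|g_1\|^2.\qquad∎$$

We can now apply Theorem 1 to a window with $1\le k\le m$. Lemma 2(c) gives (3). On the prior's support, $0\le\xi\le4W/d$, so $d\xi^2=o(1)$. Given $\xi$, the variable $b$ is therefore complex Gaussian with variance $(1+o(1))/d$. The density of $\xi$ is at most $d$. Consequently
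$$M\le d^{2k},\qquad\Pr(u\notin\mathcal C\,|\,k)\le me^{-d/2},\qquad\log\max_{\mathcal C}\Delta\le Cm(\ell+d),\tag{14}$$
where the last bound follows from (6).

### B. Stability at One Noise Level

Fix a level, and write $y$ for $y_j$. It follows (1) with SNR $\gamma_j$.

Call $x$ *regular* if every arc of length $W$ contains at most $m$ of its frequencies and all Fourier coefficients of $y-s(x)$ are at most $Q$ in modulus. Call it *admissible* if this holds with $3Q$ in place of $Q$.

Every arc of length $W$ lies in one of $2P$ fixed arcs of length $2W$. Under the joint law of $(x,y)$, we thus have
$$\Pr(x\text{ is not regular})\le n(2W\Lambda/n)^{m+1}+ne^{-Q^2}\le n^{-A_1},\tag{15}$$
provided $\kappa\ge87+C_0(A_1+2)/\eta$. This fixes $\kappa$.

Until Section D we use the sequential form of Step 4. Let $\mathcal T_i$ be the set of contents of $B_i$ that have at most $m$ sinusoids and pass (7). Let $x_i$ be the content of $B_i$ at the start of the iteration.

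**Lemma 3.** If the level starts from an admissible configuration, the following hold throughout its $T$ iterations.

(a) Every arc of length $W$ contains at most $Q/4$ frequencies. The Fourier coefficients of the residual are at most $4Q$ in modulus.

(b) Every $u\in\mathcal T_i$ satisfies $\|s(u)-s(x_i)\|\le Q^{13}$ and $\|z_i-G(u)\|_\infty\le d$.

(c) The Fourier coefficients of $r_i-\tilde r_i$ on $B_i^+$ are at most one in modulus.

*Proof:* An iteration adds at most $2m$ frequencies to an arc of length $W$, and $m(1+2T)\le Q/4$. This proves the bound on the count.

Suppose that the residual coefficients are bounded by $R\in[3Q,4Q]$ at the start of an iteration. For $u\in\mathcal T_i$, the short vector $s(u)-s(x_i)$ has coefficients at most $6Q$ on $B_i^+$. By Lemma 2(b), its norm is at most $Q^{13}$.

By Lemma 2(a) and (11), the windows with $l\notin B_i^+$ together change the residual at bin $l$ by at most $Q^{23}/H\le1$. This gives (c). At most one window has $l\in B_i^+$. Its update alone would leave that coefficient unchanged or at most $2Q$. Hence $R$ grows by at most one per iteration. Since $T\le Q$, (a) follows by induction.

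Finally, a row of $F_i$ has Fourier coefficients at most $\min(1,\sqrt d/\rho)$ at distance $\rho$ from its center frequency. Their sum is at most $Q^{46}$. The entries of $F_i(r_i-s(u))$ are therefore at most $Q^{46}(4Q+Q^{13})\le d$. ∎

### C. Coupling With an Exact Sampler

**Lemma 4.** Let the starting configuration of a level depend arbitrarily on $y$ and on earlier randomness. The output can be coupled with a draw $x'$ from $p(\cdot|y)$ so that
$$\Pr(\text{the start is admissible, and the output differs from }x'\text{ or is not regular})\le\frac{3n^{1+\eta/2}\ell}N+6n^{1-A_1}.$$

*Proof:* Start a reference chain $x'$ from a fresh posterior draw. Let it use the same windows as the algorithm, updating each from its exact conditional law $\pi'$. The pair $(x',y)$ always has the joint law of the model. We say that a *failure* has occurred if the start is not admissible or if some state of the reference chain so far is not regular.

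*Step 1: comparing conditional laws.* Consider the update of $B_i$ before any failure. A *discrepancy* is a sinusoid that belongs to exactly one of $x,x'$. Call $B_i$ *blocked* if a discrepancy lies outside it but within distance $2H$. Suppose that it is not blocked.

Split the discrepancies into groups by cutting the circle at all gaps of length at least $H$. An arc of length $W$ contains at most $Q/2$ discrepancies, and $QH<W$. So each group contributes a short vector to $s(x)-s(x')$. The Fourier coefficients of $s(x)-s(x')$ are at most $5Q$. By Lemma 2(d), each contribution has norm at most $Q^{13}$.

No group has points both inside and outside $B_i$. Put $r_i'=y-s(x'\text{ outside }B_i)$. Then $e=r_i'-\tilde r_i$ is the sum of the contributions from outside. By Lemma 2(a) and (11), $|\hat e|\le1$ on $B_i^+$. Together with Lemma 3(c), this shows that every content that leaves $x'$ regular belongs to $\mathcal T_i$.

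Let $\pi$ be the density on $\mathcal T_i$ proportional to the numerator of (8). Up to a constant, $\log(\pi/\pi')$ equals $-2\operatorname{Re}\langle e,s(u)\rangle$. By Lemmas 2(a) and 3(b), its oscillation on $\mathcal T_i$ is at most
$$\beta_i=4Q^{35}\sum_\omega\frac1{\operatorname{dist}(\omega,B_i)},\tag{16}$$
where the sum is over the discrepancies outside $B_i$. Hence $\pi\ge e^{-\beta_i}\pi'$ on $\mathcal T_i$. If $\pi'(\mathcal T_i)=0$, this update is a failure almost surely, and no comparison is needed.

*Step 2: the finite population.* Let $\nu$ be the density of the selected sample, averaged over the population of this window. The weights $\pi/q_i$ have mean at most one. Jensen's inequality, applied to the sum of the other $N-1$ weights, gives on $\mathcal T_i$
$$\nu\ge\frac{N\pi}{N+\pi/q_i}\ge\pi'\Big(1-\beta_i-\frac{\pi'}{Nq_i}\Big).\tag{17}$$
Couple the two updates maximally. By Theorem 1(i) and Lemma 3(b), $q_i\ge d^{-Cm}\Delta$ on $\mathcal T_i\cap\mathcal C$. Suppose that the reference chain draws $(k,u)$ and stays regular. The algorithm then draws something else with probability at most $\beta_i+\chi_i$, where
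$$\chi_i=1_{\{k\le m\}}\Big(1_{\{u\notin\mathcal C\}}+1_{\{u\in\mathcal C\}}\frac{d^{Cm}\pi'(k,u)}{N\Delta(u)}\Big).$$

This variable involves only the reference chain. By stationarity and the independence property of the Poisson process, $(k,u)$ has the prior law $f_i$, and $r_i'-s(u)$ is independent white noise. The density $\pi'(k,u)$ is at most the posterior density of $u$ given $k$ and $r_i'$. Theorem 1(ii) and (14) therefore give
$$E\chi_i\le\chi:=n^{\eta/2}\ell/N+n^{-A_1}.\tag{18}$$
The case $k=0$ is immediate, since then $\pi'\le1$.

*Step 3: contraction.* Let $D_t$ be the number of discrepancies after $t$ iterations, set to zero after a failure. In the next iteration, let $Z_i$ indicate that no failure has occurred through the update of $B_i$ and that the two new contents differ. Put $Z=\sum_iZ_i$.

Over the random offset, an existing discrepancy lies outside all windows with probability $1/2$. Hence
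$$ED_{t+1}\le\tfrac12ED_t+Q\,EZ.$$
An existing discrepancy blocks a window with probability at most $2H/W$. New discrepancies lie inside windows and block none.

Before a failure, at most $D_t+QZ$ sinusoids are discrepancies at some time in the iteration. By (11) and (16), each contributes at most $4Q^{36}/H$ to the sum of $\beta_i$ over the unblocked windows. Therefore
$$EZ\le2Q^{-3}ED_t+4Q^{-4}(ED_t+Q\,EZ)+P\chi.$$
Combining the last two displays gives
$$ED_{t+1}\le\tfrac23ED_t+n\chi.$$
Since $D_0\le n$, we obtain $ED_T\le n^{-A_1}+3n\chi$. By (15), the reference chain is irregular at some time with probability at most $(TP+1)n^{-A_1}\le n^{1-A_1}$. Adding these bounds proves the lemma. ∎

### D. Parallel Resampling and Completion of the Proof

Assume an admissible start, and condition on the populations. With the exponential variables fixed, sequential selection is the unique fixed point of the parallel rounds. This is because the choice in a window depends only on the choices in earlier windows.

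Consider two normalized weight vectors $p,p'$ whose log ratio has oscillation at most $\beta$. With shared exponential variables, both select sample $u$ with probability
$$\Big[\sum_{u'}\max\Big(\frac{p_{u'}}{p_u},\frac{p'_{u'}}{p'_u}\Big)\Big]^{-1}\ge e^{-\beta}p_u.$$
They therefore disagree with probability at most $\beta$.

The weights of a window are independent of its own exponential variables in every round. By Lemmas 2(a) and 3(b), a changed selection in $B_{i'}$ contributes at most $8Q^{35}/\operatorname{dist}(B_i,B_{i'})$ to the oscillation in $B_i$. By (11), these contributions sum over $i$ to at most $1/2$. So the expected number of changed windows at least halves in every round. After $T$ rounds, the fixed point has been reached except with probability $n^{-A_1}$.

We now link the levels. At level $J$, the signal has mean energy $\Lambda\gamma_J\le n^{-A_1}$. The empty configuration is thus admissible except with probability $2n^{-A_1}$. If level $j+1$ ends at a regular configuration with residual $r$, then level $j$ starts with residual $\sqrt2r-w_j$. This start is admissible unless $\|\hat w_j\|_\infty>Q$.

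There are $O_A(\ell)$ levels. Lemma 4 and a union bound give
$$\mathcal E\le O_A(\ell)\big(n^{1+\eta/2}\ell/N+n^{1-A_1}\big),$$
which implies (9), since $\ell\le2n^A$.

Drawing a sample, testing it and evaluating its density cost $d^{Cm}\le n^{\eta/2}$ operations. The weights (8) require Gram entries of sinusoids, which have a closed form. They also require the products $\langle\tilde r_i,v(\omega)\rangle$ at up to $Nm$ frequencies. Fast multipoint evaluation of a polynomial of degree less than $n$ [23, Ch. 10] gives these in $(n+Nm)(\log n)^C$ operations. Summing over windows, rounds and iterations gives the stated cost. ∎

## Appendix C: Proof of Theorem 3

Theorem 2 gives no guarantee at a value of $\theta$ that is implausible for the data. We therefore start from very noisy data, and drop each value as soon as it becomes implausible. It suffices to take $\varepsilon\le1/10$ and obtain errors $O(\varepsilon)$.

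*The procedure.* Put $1+v_j=(1+1/n)^{J-j}$ for $0\le j\le J$, where $J$ is now the least integer for which $v_0\ge Ve^n$. Set $y_J=y$. Obtain $y_j$ from $y_{j+1}$ by adding independent white noise of variance $v_j-v_{j+1}$. Under $\theta$, the noise variance in $y_j$ is $\nu_j=\sigma^2+v_j$. Write $p_j(\theta)=p(\theta|y_j)$, which also equals $p(\theta|y_0,\dots,y_j)$. Let $\phi_\nu$ be the $\mathcal{CN}(0,\nu I)$ density, and set
$$b=\frac{\varepsilon^2}{8|\Theta|(J+1)^2},\qquad\zeta=\frac{\varepsilon b}{100(J+1)}.$$

Give $\theta$ the initial weight $\varpi_\theta\phi_{v_0}(y_0)$. At each step $j$, drop the values that hold less than a fraction $b$ of the total weight. If $j<J$, multiply each remaining weight by the average of
$$\phi_{\nu_{j+1}}(y_{j+1}-s(x))\big/\phi_{\nu_j}(y_j-s(x))\tag{19}$$
over $N_1$ independent draws from $p(x|y_j,\theta)$. The final total weight estimates $p(y)$. To sample, choose $\theta$ according to the final weights, and then draw $x$ from $p(x|y,\theta)$.

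*Accuracy of one step.* Suppose first that the draws are exact and are available for every $\theta$. The average of (19) has conditional mean $p(y_{j+1}|\theta)/p(y_j|\theta)$. Let $R_{j+1}(\theta)$ be its ratio to that mean, and put $R_0(\theta)=\phi_{v_0}(y_0)/p(y_0|\theta)$. We claim that
$$E\big[|R_j(\theta)-1|\,\big|\,\theta\big]\le CN_1^{-1/2}+e^{-cn}.\tag{20}$$
For $j=0$, the left side is twice a total variation distance, and is at most $CE[\|y\|\,|\,\theta]/\sqrt{v_0}$.

For the later steps, (19) divided by its mean equals
$$\rho(x)=\frac{p(y_{j+1}|y_j,x,\theta)}{p(y_{j+1}|y_j,\theta)}.$$
The numerator is a Gaussian density with mean $\lambda s(x)+(1-\lambda)y_j$ and variance $\lambda\nu_{j+1}$, where $\lambda=1-\nu_{j+1}/\nu_j\le1/n$.

Let $\mathcal G=\{x:\|y_j-s(x)\|^2\le2n\nu_j\}$. The true $x$ lies outside $\mathcal G$ with probability at most $e^{-cn}$. So, except with probability $2e^{-cn}$, the set $\mathcal G$ has mass at least $1/2$ under $p(\cdot|y_j,\theta)$. In that case, for $x\in\mathcal G$, the argument of (10) gives
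$$E[\rho(x)\,|\,y_j,x,\theta]\le2\exp(16n\lambda\nu_j/\nu_{j+1})\le2e^{32}.$$
This bounds the averaged second moment of $\rho1_{\mathcal G}$ under $p(\cdot|y_j,\theta)$. The part $\rho1_{\mathcal G^c}$ has averaged mean at most $e^{-cn}$. On the exceptional event, the conditional mean of $|R_{j+1}-1|$ is at most two. This proves (20).

*Accuracy of the weights.* By Bayes' rule, (20) also bounds $E\sum_\theta p_j(\theta)|R_j(\theta)-1|$. Take $N_1=\lceil C(J+1)^2/(\varepsilon\zeta)^2\rceil$. Then, with probability at least $1-\varepsilon$,
$$p_j(\theta)|R_j(\theta)-1|\le\zeta\qquad\text{for all }j,\theta.\tag{21}$$
The true $\theta$ satisfies $\min_jp_j(\theta)\le8b$ with probability at most $8b|\Theta|(J+1)$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$p_j\{\theta:\min_{i\le j}p_i(\theta)\le8b\}\le\varepsilon\qquad\text{for all }j.\tag{22}$$

Assume (21) and (22). We show by induction that a value dropped at step $j$ has $p_j(\theta)\le8b$, and that a value kept has $p_j(\theta)\ge b/4$.

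For a value that reaches step $j$, the induction hypothesis and (21) put each earlier factor $R_i$ within $4\zeta/b$ of one. Their product is within $\varepsilon/10$ of one. Let $U(\theta)$ be the weight of this value divided by $p(y_j)$. Then
$$|U(\theta)-p_j(\theta)|\le\varepsilon p_j(\theta)/10+2\zeta.\tag{23}$$
By (22), the sum of the $U(\theta)$ lies in $[1/2,2]$. A dropped value thus has $U<2b$, and a kept value has $U\ge b/2$. With (23), this completes the induction. At $j=J$, (22) and (23) give both conclusions with error $O(\varepsilon)$.

*Inexact draws.* Now generate the draws by Theorem 2, with $\eta=1/2$ and mean error $\varepsilon'$. On the event above, they are used only when $p_j(\theta)\ge b/4$. By Bayes' rule, they can all be coupled with exact draws except with probability $4(J+1)N_1\varepsilon'/b$.

Choose $\varepsilon'$ to make this probability $\varepsilon$. Then $1/\varepsilon'\le(n|\Theta|\varepsilon^{-1}\log V)^C\le n^{CA}$. Theorem 2 applies with $CA$ in place of $A$, and it gives the stated cost. ∎
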